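\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,latexsym}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\J}{\mathcal{J}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\len}{\mathcal{H}^1}
\newcommand{\infP}{\inf(\mathcal{P})}
\newenvironment{proof}{\noindent\textbf{Proof.}}{\quad$\Box$\medskip}

\begin{document}

\title{Exact penalization and optimal error estimates in shape optimization problems with Neumann boundary conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the fixed domain method of Murea and Tiba, the Neumann condition on an unknown planar domain is replaced by a quadratic penalization with parameter $\epsilon$. The known error estimate has order $\epsilon^{1/4}$ and requires uniform bounds on the geometry. We prove convergence of order $\epsilon$ in the class of all $\mathcal{C}^2$ domains, with no bound on the curvature, the thickness or the number of holes. The source is H\"older continuous, and the cost has locally Lipschitz distributed and boundary integrands, the latter with a positive lower bound. The order $\epsilon$ holds for the optimal value, the true cost of the computed domain, the boundary flux and the state. It follows from the exactness of the unsquared penalization. Examples show that this order is optimal and that convergence may fail if the boundary integrand vanishes.

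\vspace{3mm}
\textbf{Key Words:} shape optimization, Neumann boundary conditions, exact penalization, error estimates, boundary and topological variations

\vspace{2mm}
\textbf{MSC 2020:} 49Q10; 49J45; 35J25
\end{abstract}

\section{Introduction}

The general theory of optimal design is presented in the monographs of Pironneau \cite{Pi}, Bucur and Buttazzo \cite{BB}, and Neittaanm\"aki, Sprekels and Tiba \cite{NST}. When the number of holes is among the unknowns, it is convenient to replace the variable domain by a fixed one. One then has to estimate the error caused by this replacement.

We study this question for the problem $(\mathcal{P})$:
\begin{gather}
\min_{\Omega}\ \J(\Omega,y_\Omega),\qquad
\J(\Omega,y)=\int_E J(\mathbf{x},y)\,d\mathbf{x}+\int_{\partial\Omega}j(\mathbf{x},y)\,d\sigma,\label{cost}\\
-\Delta y_\Omega+y_\Omega=f\ \hbox{ in }\Omega,\qquad \partial_n y_\Omega=0\ \hbox{ on }\partial\Omega,\label{state}
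\end{gather}
where $E\subset\Omega\subset D\subset\mathbb{R}^2$ and $E$, $D$ are given.

Tiba \cite{T18} proposed to extend the state equation to $D$ and to penalize the boundary condition in the cost, see also \cite{MT19}. Murea and Tiba \cite{MT} treated (\ref{cost})-(\ref{state}) in this way, by adding $\epsilon^{-1}\int_{\partial\Omega}|\partial_n y|^2d\sigma$ to the cost. Their Proposition 3.1 gives a flux of order $\epsilon^{1/2}$ along minimizing sequences. Their Proposition 3.2 gives an $H^1$ error of order $\epsilon^{1/4}$, provided that the level functions describing the domains are bounded in $\mathcal{C}^2$ and uniformly nondegenerate. This hypothesis bounds the curvature, the thickness and the number of holes (Remark \ref{rem:holes}). Later work concerns optimality conditions \cite{T23}, clamped plates \cite{MT23}, variational inequalities \cite{MT25} and a different fixed domain approximation for nonsmooth equations \cite{Be}. As far as we know, the estimates of \cite{MT} have not been improved.

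Here we remove the geometric hypothesis and obtain the optimal order. Under assumption (\ref{H}) on the data, Theorem \ref{main} states that
$$
\infP\le \J(\Omega,y)+C\|\partial_n y\|_{L^2(\partial\Omega)}
$$
for every $\mathcal{C}^2$ domain $\Omega$ and every solution $y$ of $-\Delta y+y=f$ in $\Omega$, with one constant $C$. Consequently, the penalized optimal value and the true cost of the penalized domains are within $C\epsilon$ of $\infP$. The state error is $O(\epsilon)$ in $L^1$ and in a weighted $H^1$ norm. Under the geometric hypothesis of \cite{MT}, it is $O(\epsilon)$ in the usual $H^1$ norm, with no sign condition on $j$.

The difficulty is that the trace inequality has no uniform constant. On a thin or weakly attached part of $\Omega$, a very small flux can move the state by any amount. We locate such parts by means of the boundary torsion function of Brasco, Gonz\'alez and Ispizua \cite{BGI}. The idea of modifying a domain where a torsion function detects degeneracy comes from the surgery of Bucur and Mazzoleni \cite{BM} for Dirichlet eigenvalues. In our setting, removing the degenerate part perturbs the state too much. We therefore insert partly permeable walls along level curves of the state, and adjust them so that the perturbation is carried to the nondegenerate part. The walls are realized by classical Neumann sieves, see Damlamian \cite{Da} and Dal Maso, Franzina and Zucco \cite{DFZ}. Deriving exact penalization from the stability of a value function is also classical, see Burke \cite{Bu}. Dimension two is essential, since a connected planar set with a short boundary has a small diameter.

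Section 2 contains the formulation and the properties of the torsion function. In Section 3 we introduce a relaxed problem and its domain variations, and in Section 4 we estimate its optimal value. The approximation results are proved in Section 5. The last Section gives two examples.

\section{Problem formulation and preliminaries}

Let $D\subset\mathbb{R}^2$ be a bounded $\mathcal{C}^{1,1}$ domain and $E\subset\subset D$ a nonempty Lipschitz domain. We denote by $\mathcal{O}$ the family of \emph{all} connected open sets $\Omega$ of class $\mathcal{C}^2$ with $E\subset\Omega\subset\subset D$. For $f\in L^p(D)$, $2<p<\infty$, problem (\ref{state}) has a unique solution $y_\Omega\in W^{2,p}(\Omega)$, see \cite{Gr}. Except in Proposition \ref{uniform}, $(\mathcal{P})$ is posed on $\mathcal{O}$.

Let $\mathcal{F}$ consist of the functions $g\in\mathcal{C}^2(\overline D)$ with $g\le0$ in $E$, $g>0$ on $\partial D$ and $\nabla g\neq0$ on $\{g=0\}$. The components $\Omega_g$ of $\{g<0\}$ that contain $E$ are exactly the elements of $\mathcal{O}$. The control problem $(\mathcal{P}_\epsilon)$ of \cite{MT} is
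\begin{gather}
\min_{g,u}\ \J_\epsilon(\Omega_g,y),\qquad \J_\epsilon(\Omega,y)=\J(\Omega,y)+\frac1\epsilon\int_{\partial\Omega}|\partial_n y|^2d\sigma,\label{pen}\\
-\Delta y+y=f+g_+^2u\ \hbox{ in }D,\qquad y=0\ \hbox{ on }\partial D,\label{ext}
\end{gather}
where $g\in\mathcal{F}$ and $u$ is measurable with $g_+^2u\in L^p(D)$. In \cite{MT} the boundary integrals are parametrized by the periodic orbits of the Hamiltonian system of $g$. This does not affect their values.

We call $[\Omega,y]$ a \emph{pair} if $\Omega\in\mathcal{O}$, $y\in W^{2,p}(\Omega)$ and $-\Delta y+y=f$ in $\Omega$. Every control gives a pair. Conversely, given a pair $[\Omega_g,y]$, extend $y$ to $W^{2,p}(D)\cap H^1_0(D)$ so that it solves the same equation in the other components of $\{g<0\}$, and define $u$ on $\{g>0\}$ by (\ref{ext}). Thus $(\mathcal{P}_\epsilon)$ is the minimization of $\J_\epsilon$ over all pairs, and $\inf(\mathcal{P}_\epsilon)\le\infP$, as observed in \cite{MT}.

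Our assumption on the data is, for some $\alpha,c\in(0,1]$,
\begin{equation}\label{H}
\begin{gathered}
f\in\mathcal{C}^{0,\alpha}(\overline D),\qquad J,\ j\ \hbox{ locally Lipschitz on }\overline D\times\mathbb{R},\\
J\ \hbox{ bounded from below},\qquad j\ge c.
\end{gathered}
\end{equation}
It covers, for instance, tracking type costs with an arbitrarily small perimeter term. The letter $C$ denotes constants that depend only on the data, and $\len$ denotes length.

For $\Omega\in\mathcal{O}$, let $\varsigma$ be the sum of the area measure on $\Omega$ and the length measure on $\partial\Omega$. Define $w=w_\Omega$ by
\begin{equation}\label{w}
\int_\Omega(\nabla w\cdot\nabla\varphi+w\varphi)\,d\mathbf{x}=\int_{\overline\Omega}\varphi\,d\varsigma,\qquad\forall\varphi\in H^1(\Omega).
\end{equation}
Then $w\in\mathcal{C}^1(\overline\Omega)\cap\mathcal{C}^\infty(\Omega)$, $w\ge1$, and $w-1$ is the boundary torsion function of \cite{BGI}. We put
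$$
m(t)=\varsigma(\{w>t\}),\qquad w_t=\min\{w,t\},\qquad \chi_t=\min\{1,(2w/t-1)_+\}.
$$
Differentials are omitted when the measure is clear.

\begin{proposition}\label{torsion}
Let $\Omega\in\mathcal{O}$ and $t\ge2$.

i) We have $\|\chi_t\|^2_{H^1(\Omega)}\le 2m(t/2)/t$.

ii) Let $-\Delta\xi+(1+a)\xi=\mu$ in $\Omega$ and $\partial_n\xi=h$, where $a\ge0$ is bounded and $\mu,h$ are square integrable. Then
$$
\int_\Omega|\xi|\le\int_\Omega|\mu|+\int_{\partial\Omega}|h|,\qquad
\int_{\{w\le t\}}|\xi|\,d\varsigma\le\int_\Omega w_t|\mu|+\int_{\partial\Omega}w_t|h|.
$$
If $a=\mu=0$, then $\|\xi/w\|_{H^1(\Omega)}\le\|h\|_{L^2(\partial\Omega)}$.

iii) If $\len(\partial\Omega)\le L$ and $k\ge1$, every point of $E$ where $w\ge t$ lies within distance $C_{k,L}\,t^{-k}$ of $\partial E$.
\end{proposition}

\begin{proof}
i) For $\varphi=\chi_t$, the left side of (\ref{w}) is at least $\frac t2\|\chi_t\|^2_{H^1}$ and the right side is at most $m(t/2)$.

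ii) By comparison, $|\xi|\le\overline\xi$, the solution for $a=0$ and the data $|\mu|,|h|$. Testing its equation with $1$ gives the first bound. Test (\ref{w}) with $\overline\xi\min\{1,(1-k(w-t))_+\}$ and let $k\to\infty$. The derivative of the cutoff gives a nonpositive term, so
$$
\int_{\{w\le t\}}\overline\xi\,d\varsigma\le\int_\Omega(\nabla w_t\cdot\nabla\overline\xi+w_t\overline\xi)=\int_\Omega w_t|\mu|+\int_{\partial\Omega}w_t|h|.
$$
For the last claim, put $v=\xi/w$. Test the equation of $\xi$ with $v$, and (\ref{w}) with $v^2$, to get
$$
\int_\Omega w\Big(|\nabla v|^2+\frac12v^2\Big)+\frac12\int v^2d\varsigma=\int_{\partial\Omega}hv.
$$
Now use $w\ge1$ and Young's inequality.

iii) Testing (\ref{w}) with $w_t$ gives $\|w_t\|^2_{H^1}\le t(|D|+L)$. If $w(\mathbf{x})\ge t$ and $B(\mathbf{x},\delta)\subset E$, Harnack's inequality for $w-1$ gives $w_t\ge t/C$ on $B(\mathbf{x},\delta/2)$. The embedding $H^1(E)\subset L^{4k}(E)$ then yields $t\,\delta^{1/(2k)}\le C_{k,L}\,t^{1/2}$.
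\end{proof}

\section{Relaxation and domain variations}

We assume (\ref{H}) and normalize the cost. Adding a constant, we have $J\ge0$. Put $b=\|f\|_\infty+2$. Multiply $J$ and $j-c$ by a Lipschitz function of $y$ with values in $[0,1]$, equal to $1$ for $|y|\le b-2$ and to $0$ for $|y|\ge b-1$. This does not increase $\J(\Omega,y)$. It does not change $\J(\Omega,y_\Omega)$, because $|y_\Omega|\le\|f\|_\infty$. In Sections 3 and 4 we use the modified integrands, which are bounded and Lipschitz with a constant $K\ge1$. We fix
$$
\zeta=\frac{c}{4K},\qquad\gamma=\frac{\zeta}{8bK},\qquad L=\frac{\infP+1}{c}.
$$

A \emph{triple} $[\Omega,y,a]$ consists of $\Omega\in\mathcal{O}$, a state $y\in W^{2,4}(\Omega)$ with $\partial_ny=0$, and an added mass $0\le a\in L^\infty(\Omega)$. It is \emph{bounded} if $|y|\le b$. Its residual $\mu$ and its defect $R$ are
\begin{equation}\label{res}
\mu=-\Delta y+(1+a)(y-f),\qquad R=\int_\Omega(|\mu|+\zeta a).
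\end{equation}
The relaxed problem is
$$
V(\Lambda)=\inf\{\J(\Omega,y)+\Lambda R;\ [\Omega,y,a]\hbox{ a triple}\}.
$$
The function $V$ is nondecreasing and $0\le V\le\infP$. In the sequel $\Lambda$ is larger than a constant depending on the data, and $\len(\partial\Omega)\le L$. The latter holds whenever $\J(\Omega,y)\le\infP+1$.

\begin{proposition}\label{trunc}
The state of a triple can be replaced by one with $|y|\le b$, without changing $\J$ and without increasing $R$.
\end{proposition}

\begin{proof}
Let $\Theta\in\mathcal{C}^2(\mathbb{R})$ be odd, nondecreasing and concave on $[0,\infty)$, with $|\Theta|\le b$ and $\Theta(s)=s$ for $|s|\le b-1$. The state $\Theta(y)$ has the same cost. Its residual is
$$
\Theta'\mu-\Theta''|\nabla y|^2+(1+a)\big(\Theta-f-\Theta'(y-f)\big),
$$
with $\Theta,\Theta',\Theta''$ evaluated at $y$. By concavity, the last bracket has modulus at most $(1-\Theta')|y-f|$. Testing (\ref{res}) with $(1-\Theta'(y))\,\mathrm{sgn}\,y$ gives
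$$
\int_\Omega|\Theta''||\nabla y|^2+\int_\Omega(1+a)(1-\Theta')|y-f|\le\int_\Omega(1-\Theta')|\mu|.
$$
Hence the $L^1$ norm of the residual does not increase.
\end{proof}

We need more general competitors. A \emph{network} in $\Omega$ consists of:
\begin{itemize}
\item finitely many disjoint cells, which are Lipschitz subdomains of $\Omega$ bounded by finitely many $\mathcal{C}^1$ arcs;
\item a Borel conductance $\kappa\in[0,\infty]$ on the arcs shared by two cells;
\item a measure $a\ge0$ with $L^2$ densities on the cells and on their boundaries.
\end{itemize}
Let $U$ be the union of the cells and $S=\Omega\cap\partial U$. Writing $[\varphi]$ for jumps, put
$$
\E_\kappa(v,\varphi)=\int_U(\nabla v\cdot\nabla\varphi+v\varphi)+\int v\varphi\,da+\int\kappa[v][\varphi]\,d\sigma
$$
on the Hilbert space $H_\kappa$ of those $\varphi\in H^1(U)$ with $\E_\kappa(\varphi,\varphi)<\infty$. Where $\kappa=\infty$, the jumps vanish and contribute nothing. The residual of $v\in H_\kappa$ is the functional $\langle\mu,\varphi\rangle=\E_\kappa(v,\varphi)-\int f\varphi\,(d\mathbf{x}+da)$. For functionals and measures we write $\|\mu\|=\sup\{\langle\mu,\varphi\rangle;\ |\varphi|\le1\}$.

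\begin{proposition}\label{network}
If $U\supset\Omega\cap\{w<\gamma\Lambda/8\}$ and $v\in H_\kappa$ has residual $\mu$, then
\begin{multline}\label{net}
V(\Lambda)\le\int_{E\cap U}J(\mathbf{x},v)+\int_{\partial\Omega\cap\partial U}j(\mathbf{x},v)\\
+\Lambda(\|\mu\|+\zeta\|a\|)+C\big(\len(S)+\Lambda^{-4}\big).
\end{multline}
\end{proposition}

\begin{proof}
We may assume $\|\mu\|<\infty$. The state $v$ solves a coercive problem determined by $\kappa,a,\mu$. We modify these data and the geometry successively.

\emph{Step 1: regular data.} The form $\E_\kappa$ is a Dirichlet form on $L^2(U)$. If $\mathcal{A}$ is its operator, then $G_k=(1+\mathcal{A}/k)^{-1}$ is a contraction of $L^\infty$, see \cite{FOT}, and $G_k\to I$ strongly in $H_\kappa$. The functionals $\varphi\mapsto\langle\mu,G_k\varphi\rangle$ are therefore $L^2$ functions of $L^1$ norm at most $\|\mu\|$, and they converge to $\mu$ in $H_\kappa'$. After truncating them, we may assume $\mu\in L^\infty$.

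Next we replace $\kappa$ by $\min\{\kappa,k\}$. The states converge in $H^1(U)$ by monotone convergence of the forms. We approximate the bounded $\kappa$ in $L^2$ by a function that is constant on finitely many disjoint closed arcs avoiding the corners, and zero elsewhere. Finally we truncate the densities of $a$ and spread its boundary part over thin layers inside the cells. In these last operations the forms converge uniformly on bounded sets of $H^1(U)$, by the trace and Sobolev theorems. Hence we may assume $a,\mu\in L^\infty(U)$ and $\kappa$ of the above type.

\emph{Step 2: sieves.} Divide each arc where $\kappa>0$ into pieces of small equal length $\ell$. Near each midpoint, straighten the arc by a map with bi-Lipschitz constant $1+o(1)$. In these coordinates, open a gap of radius $\varrho$ around the midpoint, where
$$
\frac2\pi\log\frac{\ell}{4\varrho}=\frac1{\kappa\ell}.
$$
Let $W$ be the union of $U$ and the gaps. For $\varphi\in H^1(W)$, let $\varphi_1,\varphi_2$ be its means on the two half circles of radius $\ell/4$ around a midpoint. Radial integration in the half annuli and Poincar\'e's inequality in the disc of radius $\varrho$ give
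$$
(\varphi_1-\varphi_2)^2\le\Big(\frac{1+o(1)}{\kappa\ell}+C\Big)\int_{B_{\ell/4}}|\nabla\varphi|^2.
$$
The step functions formed with these means differ from the traces of $\varphi$ by $O(\ell^{1/2})\|\nabla\varphi\|_{L^2}$ in $L^2$, and the total area of the discs tends to zero. So, as $\ell\to0$, the lower limit of the Dirichlet integrals along a sequence converging weakly to $\varphi$ in $H^1(U)$ is at least $\int_U|\nabla\varphi|^2+\int\kappa[\varphi]^2$.

Conversely, let $\varphi$ be Lipschitz on each cell and let $\overline\varphi$ be the average of its two traces at a midpoint. In the corresponding disc, replace $\varphi$ by
$$
\overline\varphi+(\varphi-\overline\varphi)\,\frac{(\log(|\mathbf{x}|/\varrho))_+}{\log(\ell/(4\varrho))}.
$$
The energy in the disc becomes $\kappa\ell[\varphi]^2+o(\ell)$, so the lower bound is attained. Such $\varphi$ are dense. Thus the energies $\Gamma$-converge, and the Neumann solutions in $W$ converge weakly to $v$ in $H^1(U)$. Their traces converge in $L^2$.

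\emph{Step 3: smoothing.} Fix $W$ and let $Z$ be $\overline S$ minus the gaps. Cover $Z$ by finitely many small discs in general position, of total circumference at most $C\len(S)$. Remove them from $W$ and round the corners. We obtain $\mathcal{C}^2$ open sets $W_k\subset W$ that coincide with $W$ outside the $1/k$-neighbourhood of $Z$, and whose new boundary has length at most $C\len(S)$. The Neumann solutions in $W_k$ are bounded in $H^1$ and in $L^\infty$. Their weak limits belong to $H^1(W)$ and solve the problem in $W$, since $H^1(W)$ restricts to $H^1(W_k)$. The traces converge on $\partial\Omega$ away from $Z$, and $j$ is bounded on the new boundary.

Put $E_\delta=\{\mathbf{x}\in E;\ \mathrm{dist}(\mathbf{x},\partial E)>\delta\}$. By Proposition \ref{torsion} iii), $\overline{E_\delta}\subset U$ for $\delta=C\Lambda^{-5/\alpha}$. Using also the proof of Proposition \ref{trunc}, we get a $\mathcal{C}^2$ open set $W'\supset E_\delta$ and a state $|y|\le b$ for which
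$$
X=\int_{E_\delta}J(\mathbf{x},y)+\int_{\partial W'}j(\mathbf{x},y)+\Lambda R
$$
does not exceed the right side of (\ref{net}). It remains to show $V(\Lambda)\le X+C\Lambda\delta^\alpha$.

\emph{Step 4: the constraint $E\subset\Omega$.} We may assume $X\le\infP$. Then $\len(\partial W')$ and $R$ are bounded, and testing (\ref{res}) with $y$ bounds $\|y\|_{H^1}$. There is a smooth vector field with compact support in $D$ that is uniformly transversal to $\partial E$, see \cite[Lemma 1.5.1.9]{Gr}. Its flow gives a diffeomorphism $\Psi$ of $D$ with $\|\Psi-I\|_{\mathcal{C}^1}\le C\delta$ and $\Psi(E_\delta)\supset E$.

On $\Psi(W')$, take the state $y\circ\Psi^{-1}$ and the image measure of $a$. The cost $\J$ exceeds the first two terms of $X$ by at most $C\delta$. By a change of variables, the residual is the sum of the image of $\mu$, a function of $L^1$ norm at most $C\delta^\alpha$, and a functional $F$ with $|\langle F,\varphi\rangle|\le C\delta\|\nabla\varphi\|_{L^2}$.

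Let $\E$ be the form of $-\Delta+1+a$ on $\Psi(W')$, and let $\xi$ minimize $\frac12\E(\xi,\xi)-\langle F,\xi\rangle$ subject to $|\xi|\le\delta$. For $\rho=F-\E(\xi,\cdot)$, the variational inequality gives
$$
\delta\|\rho\|\le\langle\rho,\xi\rangle=\langle F,\xi\rangle-\E(\xi,\xi)\le C\delta^2.
$$
Subtracting $\xi$ from the state changes $\J$ by at most $C\delta$ and replaces $F$ by $\rho$. We regularize the residual as in Step 1 and keep only the component containing $E$. This gives triples with the required bound.
\end{proof}

The networks we use are built from a bounded triple $[\Omega,y,a]$. For $T\ge\gamma\Lambda/2$, $\eta>0$ and $s_i=s+i\eta$, $i\in\mathbb{Z}$, put
\begin{gather*}
A=\Omega\cap\{w>T\},\qquad\Gamma=\Omega\cap\{w=T\},\\
\Sigma_i=A\cap\{y=s_i\},\qquad A_i=A\cap\{s_i<y<s_{i+1}\},\qquad\Sigma=\textstyle\bigcup_i\Sigma_i.
\end{gather*}
The critical values of a $W^{2,4}_{loc}$ function of two variables form a null set, by De Pascale \cite{DP}. We also apply Sard's theorem to $w$, and on the curves $\partial\Omega$ and $\Gamma$. For almost all $T$ and $s$, the sets $\Gamma$ and $\Sigma$ are then finite unions of regular level arcs, transversal to each other and to $\partial\Omega$. They divide $\Omega$ into cells. The case $A=\emptyset$ is allowed.

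On $\Sigma$, superscripts $+$ and $-$ denote traces from the side of larger and of smaller $y$, and $[\varphi]=\varphi^+-\varphi^-$. Subscripts $\pm$ denote positive and negative parts. On $H=H^1(\Omega\setminus\Sigma)$ we use the form
$$
\E(v,\varphi)=\int_{\Omega\setminus\Sigma}\big(\nabla v\cdot\nabla\varphi+(1+a)v\varphi\big).
$$
With $q_0=|\nabla y|$ on $\Sigma$, Green's formula gives
\begin{equation}\label{green}
\E(y,\varphi)+\int_\Sigma q_0[\varphi]=\int_\Omega\big((1+a)f+\mu\big)\varphi,\qquad\forall\varphi\in H.
\end{equation}
A residual $s$, at a point where the state minus $f$ equals $u$, may be traded for added mass. Its best price is
$$
\Pi(u,s)=\min_{k\ge0}\{|s+ku|+\zeta k\}\le|s|.
$$
This function is positively homogeneous and $1$-Lipschitz in $s$. For $s\le0$ it equals $|s|\,\varpi(u)$, where $\varpi(u)=\zeta/\max\{\zeta,u\}$ is nonincreasing.

\begin{proposition}\label{cut}
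Let $v\in H$, $0\le q\in L^\infty(\Sigma)$ and $\widetilde\mu\in L^2(\Omega)$ satisfy $q[v]\ge0$ and
\begin{equation}\label{veq}
\E(v,\varphi)+\int_\Sigma q[\varphi]=\int_\Omega\big((1+a)f+\widetilde\mu\big)\varphi+\langle\rho,\varphi\rangle,\qquad\forall\varphi\in H,
\end{equation}
where $\rho\in H'$ depends only on the trace on $\Gamma$. Let $\psi\in H$, $0\le\psi\le1$, vanish on $\{w<\gamma\Lambda/4\}$. If $\rho\ne0$, assume that $\psi=0$ outside $A$. Then
\begin{align*}
V(\Lambda)\le{}&\int_EJ(\mathbf{x},v)+\int_{\partial\Omega}(1-\psi)j(\mathbf{x},v)
+\Lambda\Big(\|\rho\|+\int_\Omega(1-\psi)(|\widetilde\mu|+\zeta a)+\Phi\Big)\\
&+C\Big(\int_\Omega|\nabla\psi|+\len(\Gamma\cup\Sigma)+\Lambda^{-4}\Big),
\end{align*}
where
$$
\Phi=\int_\Omega\Pi(v-f,\nabla v\cdot\nabla\psi)+\int_\Sigma\Big(\Pi(v^+-f,-q[\psi]_-)+\Pi(v^--f,q[\psi]_+)\Big).
$$
\end{proposition}

\begin{proof}
The right side is continuous in $\psi\in H$, and the finite set $\Gamma\cap\overline\Sigma$ has zero capacity. By cutting off and mollifying, we may assume that $\psi$ is smooth up to $\partial\Omega$ and up to each side of $\Sigma$. We may also assume that it vanishes near $\Gamma\cap\overline\Sigma$, on $\{w<\gamma\Lambda/8\}$ and, if $\rho\neq0$, outside $A$.

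Take $\kappa=\infty$ on $\Gamma$. On $\Sigma$, take $\kappa=q/[v]\in(0,\infty]$ where $q>0$, and $\kappa=0$ elsewhere. For almost every $\tau\in(0,1)$, the parts of the cells where $\psi<\tau$ form a network. Test (\ref{veq}) with $\varphi$ times cutoffs of $\psi$ that tend to $1_{\{\psi<\tau\}}$. For almost every $\tau$, the residual of $v$ in this network is seen to consist of $\rho$, the restriction of $\widetilde\mu$, and three boundary densities of class $L^2$:
\begin{itemize}
\item $\nabla v\cdot\nabla\psi/|\nabla\psi|$ on $\{\psi=\tau\}$;
\item $-q$ on the upper side of $\Sigma$, where $\psi^+<\tau<\psi^-$;
\item $q$ on the lower side of $\Sigma$, where $\psi^-<\tau<\psi^+$.
\end{itemize}
On these arcs we add the mass $k$ that realizes the minimum in $\Pi$. It satisfies $k\le|s|/\zeta$, so it belongs to $L^2$. We apply Proposition \ref{network}, integrate over $\tau$ and use the coarea formula.
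\end{proof}

Let $\J^t(\Omega,y)\le\J(\Omega,y)$ be the cost obtained by replacing $j$ with $c$ on $\{w>t\}$.

\begin{proposition}\label{tail}
For a bounded triple and $t\ge\gamma\Lambda/2$, put $R_t=\int_\Omega\chi_t^2(|\mu|+\zeta a)$. Then
\begin{gather}
\int_\Omega\chi_t^2|\nabla y|^2\le C\big(R_t+\|\chi_t\|^2_{H^1}\big),\label{cacc}\\
c\,m(t)+\frac\Lambda2R_t\le\J^t(\Omega,y)+\Lambda R-V(\Lambda)+C\frac\Lambda t\,m(t/2)+C\Lambda^{-4}.\label{tail1}
\end{gather}
In particular, there are $\beta\in(0,1]$ and $t_0$, depending only on the data, such that
\begin{equation}\label{tail2}
m(t)\le\frac1c\big(\J^t(\Omega,y)+\beta tR-V(\beta t)\big)+\frac{m(t/2)}{32}+Ct^{-4},\qquad t\ge t_0.
\end{equation}
\end{proposition}

\begin{proof}
Testing (\ref{res}) with $\chi_t^2y$ gives (\ref{cacc}). Apply Proposition \ref{cut} with $A=\emptyset$, $v=y$ and $\psi=\chi_t^2$. By (\ref{cacc}),
$$
\Phi\le2\|\chi_t\nabla y\|_{L^2}\|\nabla\chi_t\|_{L^2}\le\tfrac12R_t+C\|\chi_t\|^2_{H^1}.
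$$
Both $\int|\nabla\psi|$ and the area of $\{w>t\}$ are at most $\|\chi_t\|^2_{H^1}$. Now (\ref{tail1}) follows from Proposition \ref{torsion} i). For (\ref{tail2}), take $\Lambda=\beta t$ with $C\beta\le c/32$.
\end{proof}

\section{Descent for the relaxed problem}

We show that an almost optimal triple has a very small defect. Fix a bounded triple with
\begin{equation}\label{almost}
\J(\Omega,y)+\Lambda R\le V(\Lambda)+\Lambda^{-4},
\end{equation}
and put
$$
M=m(\gamma\Lambda/4)+\Lambda^{-3},\qquad\eta=\Lambda^{-1/2},\qquad\lambda=\Lambda^{-1/4},\qquad\chi=\chi_{\gamma\Lambda/2}.
$$
We assume that $M$ is smaller than a constant depending on the data. This will be verified in Theorem \ref{value}. Propositions \ref{torsion} and \ref{tail} give
\begin{equation}\label{basic}
\|\chi\|^2_{H^1}+\int_\Omega\chi^2\big(|\nabla y|^2+|\mu|+a\big)\le CM/\Lambda.
\end{equation}

Since $\int|\nabla\chi_{\gamma\Lambda}|\le\|\chi\|_{L^2}\|\nabla\chi_{\gamma\Lambda}\|_{L^2}\le CM/\Lambda$, the coarea formula gives an admissible $T\in(\gamma\Lambda/2,\gamma\Lambda)$ with $\len(\Gamma)\le CM/\Lambda$. Note that $\chi=1$ on $A$. Each component $Q$ of $A$ has diameter at most $\len(\partial Q)\le CM$. As $M$ is small,
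\begin{equation}\label{osc}
\sup_Qf-\inf_Qf\le\zeta/2.
\end{equation}
Testing (\ref{w}) with $w_\Lambda-w_T$ gives $\int_{A\cap\{w<\Lambda\}}|\nabla w|^2\le\Lambda M$. By the coarea formula for $y$ and (\ref{basic}), we can choose an admissible $s\in(0,\eta)$ such that
\begin{equation}\label{walls}
\len(\Gamma\cup\Sigma)+\int_\Sigma q_0\le\frac{CM}{\eta\Lambda}=C\eta M,\qquad
\int_{\Sigma\cap\{w<\Lambda\}}\frac{|\nabla w|^2}{q_0}\le\frac{C\Lambda M}{\eta}.
\end{equation}

Two parts of the defect are easily estimated. First, replace $a,\mu$ by $a1_A,\mu1_A$ and solve for the state. By Proposition \ref{torsion} ii) and the choice of $\gamma$, the cost $\J$ grows by at most
$$
KT\int_{\Omega\setminus A}(|\mu|+2ba)\le\frac\Lambda4\int_{\Omega\setminus A}(|\mu|+\zeta a).
$$
Second, keep $y$ and set $a=0$ on $\{|y-f|\le\zeta/2\}$. This lowers $R$ by at least $\zeta/2$ times the removed mass. Comparing each competitor with (\ref{almost}), we obtain
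\begin{equation}\label{easy}
\Lambda\int_{\Omega\setminus A}(|\mu|+\zeta a)+\Lambda\int_{\{|y-f|\le\zeta/2\}}a\le C\Lambda^{-4}.
\end{equation}
Up to the symmetry $(y,f)\mapsto(-y,-f)$, it remains to estimate the integrals of
$$
\nu_1=\mu_+1_A,\qquad\nu_2=a(f-y)1_B,\qquad\hbox{where }B=A\cap\{y<f-\zeta/2\}.
$$
Let $\nu$ be either of these functions. Then $0\le\nu\le C(|\mu|+\zeta a)$ and $\int\nu\le CM/\Lambda$.

The next result removes the source $\nu$ and carries the resulting deficit $e$ towards $\Gamma$. The function $\theta$ is the fraction of the flux that is withheld at a wall or at a sink.

\begin{proposition}\label{transport}
There are $e\in H$, with $e\ge0$ and $e=0$ outside $A$, a function $\theta\in[0,1]$ on $A$ and on $\Sigma$, and a positive functional $\nu^*\in H'$ depending only on the trace on $\Gamma$, such that
\begin{equation}\label{eeq}
\E(e,\varphi)+\int_\Sigma\theta q_0[\varphi]+\langle\nu^*,\varphi\rangle=\int_A(\nu-\theta\mu_-)\varphi,\qquad\forall\varphi\in H.
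\end{equation}
In $A_i$ and on the upper side of $\Sigma_i$, we have $\theta=0$ where $e<y-s_i$, and $\theta=1$ where $e>y-s_i$.
\end{proposition}

\begin{proof}
We use descending induction on $i$; the sets $A_i$, $\Sigma_i$ are empty for large $i$. Suppose that $\theta$ is known on $\Sigma_{i+1}$. Let $\sigma_i$ be the measure with density $\mu_-$ on $A_i$ and $q_0$ on $\Sigma_i$. Define $e$ in $A_i$ as the minimizer of the strictly convex functional
$$
\frac12\int_{A_i}\big(|\nabla e|^2+(1+a)e^2\big)+\int(e-y+s_i)_+\,d\sigma_i-\int_{A_i}\nu e-\int_{\Sigma_{i+1}}\theta q_0e
$$
over the functions of $H^1(A_i)$ that vanish on $\Gamma$. The optimality condition provides $\theta$ on $A_i\cup\Sigma_i$, with the stated properties. Testing it with $e_-$ gives $e\ge0$. Summing over $i$, we get (\ref{eeq}) for all $\varphi$ vanishing on $\Gamma$. Hence the functional $\nu^*$ defined by (\ref{eeq}) depends only on the trace on $\Gamma$.

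Let $\varphi\ge0$ vanish near $\overline\Sigma$. Since $e=0$ on $\Gamma$,
$$
\langle\nu^*,\varphi\rangle=\langle\nu^*,(\varphi-ke)_+\rangle\ge-\int_{A\cap\{ke<\varphi\}}\Big(|\nabla e||\nabla\varphi|+\big((1+a)e+\theta\mu_-\big)\varphi\Big).
$$
The right side tends to $0$ as $k\to\infty$, because $\nabla e=0$ and $\theta=0$ almost everywhere on $A\cap\{e=0\}$. The finite set $\Gamma\cap\overline\Sigma$ has zero capacity, so the traces of such $\varphi$ are dense among the nonnegative traces. Thus $\nu^*\ge0$.
\end{proof}

We set $\theta=0$ outside $A$. Taking $\varphi=1$ in (\ref{eeq}) gives
\begin{equation}\label{mass}
\|\nu^*\|+\int_A(1+a)e\le\int_A\nu.
\end{equation}
Put $z=(e-y+s_i)_+$ in $A_i$ and $z=0$ outside $A$. Then $z\in H$, and $\widetilde e=e-z$ satisfies $0\le\widetilde e\le\eta$ and $\widetilde e^{\,+}=0$ on $\Sigma$.

\begin{proposition}\label{deadend}
We have $\E(z,z)\le C\eta M/\Lambda$ and $\E(e,e)\le CM/\Lambda$.
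\end{proposition}

\begin{proof}
By (\ref{green}) and (\ref{eeq}), the function $v=y-e$ satisfies (\ref{veq}) with
$$
q=(1-\theta)q_0,\qquad\widetilde\mu=\mu-\nu+\theta\mu_-,\qquad\rho=\nu^*.
$$
Where $q>0$ we have $e^+=z^+=0$, so $q[v]=qe^-\ge0$. On $A_i\cap\{z>0\}$ we have $v=s_i-z$ and $\theta=1$. Let $Q$ be a component of $A$ and let $\Xi$ be Lipschitz and nondecreasing, with $\Xi(0)=0$. Testing (\ref{veq}) with $\Xi(z)1_{A_i\cap Q}$ yields
\begin{equation}\label{zeq}
\int_{A_i\cap Q}\Xi'(z)|\nabla z|^2+\int_{\Sigma_{i+1}\cap Q}q\,\Xi(z^-)=\int_{A_i\cap Q}\big((1+a)(v-f)+\nu-\mu_+\big)\Xi(z).
\end{equation}

\emph{The case $\nu=\nu_2$.} If $s_i\ge\inf_Qf$, then $\nu=0$ in $A_i\cap Q$, by (\ref{osc}). By descending induction, $e=0$ there and $\theta=0$ on $\Sigma_i\cap Q$. If $s_i<\inf_Qf$, then on $\{z>0\}$ we have $v<f$ and $v\le y$, hence $(1+a)(v-f)+\nu\le v-f<0$. Taking $\Xi(z)=z$ in (\ref{zeq}), we conclude that $z=0$.

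\emph{The case $\nu=\nu_1$.} Put $I=\int(1+a)z$. By (\ref{mass}), $I\le CM/\Lambda$. The choice $\Xi(z)=z$ gives $\E(z,z)\le2bI$. We apply Proposition \ref{cut} with $\psi=\min\{1,z/(4\zeta)\}$. To bound $\Phi$, take in $A_i\cap Q$
$$
\Xi(z)=\frac1{4\zeta}\int_0^{\min\{z,4\zeta\}}\varpi\Big(s_i-\sup_Qf-t\Big)\,dt.
$$
Since $\varpi$ is nonincreasing, $\Pi(v-f,\nabla v\cdot\nabla\psi)\le\Xi'(z)|\nabla z|^2$. On $\Sigma_{i+1}\cap\{q>0\}$ we have $\psi^+=0$ and $v^+=s_{i+1}$, so the wall integrand of $\Phi$ equals $q\psi^-\varpi(s_{i+1}-f)\le q\,\Xi(z^-)$. Next, let $0\le t\le z$ and $u=s_i-\sup_Qf-t$. By (\ref{osc}),
$$
(v-f)\varpi(u)\le(u+\zeta/2)\varpi(u)\le2\zeta.
$$
Thus $(v-f)\Xi(z)\le z/2$. Summing (\ref{zeq}) over $i$ and $Q$ gives $\Phi\le I/2$.

For the other terms, (\ref{mass}) gives $\|\nu^*\|+\int|\widetilde\mu|\le\int|\mu|-I$. On $\partial\Omega\cap\overline A$ we use $e\le\eta+z$ and $K(1-\psi)z\le4K\zeta\psi=c\psi$. Since $j\ge c$, we get
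$$
(1-\psi)j(\mathbf{x},v)\le j(\mathbf{x},y)+K\eta.
$$
The integral of $J$ changes by at most $C|A|\le CM/\Lambda$, and $\int|\nabla\psi|\le C|A|^{1/2}\|\nabla z\|_{L^2}\le CM/\Lambda$. With (\ref{walls}), we obtain
$$
V(\Lambda)\le\J(\Omega,y)+\Lambda R-\tfrac12\Lambda I+C\eta M.
$$
By (\ref{almost}), $I\le C\eta M/\Lambda$. This proves the first estimate.

In both cases, testing (\ref{eeq}) with $\widetilde e$ gives $\E(e,\widetilde e)\le\eta(\int\nu+\int_\Sigma q_0)\le CM/\Lambda$. The second estimate follows from $\E(e,e)=\E(e,\widetilde e)+\E(e,z)$ and the Cauchy--Schwarz inequality.
\end{proof}

We now take a small step in the direction $-\widetilde e$. The step must be small in order that $w$ still control the modified network.

\begin{proposition}\label{defect}
We have $\Lambda R\le C\Lambda^{-1/8}M$.
\end{proposition}

\begin{proof}
By (\ref{easy}) and symmetry, it suffices to prove $\Lambda\int\nu\le C\lambda^{1/2}M$. Put
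$$
v_\lambda=y-\lambda\widetilde e,\qquad q_\lambda=(1-\lambda\theta)q_0,\qquad r=[v_\lambda]/q_\lambda.
$$
Then $0\le r\le2\lambda\eta/q_0$. Consider the network with $\kappa=1/r$ on $\Sigma$ and $\kappa=\infty$ on $\Gamma$. Its mass is $a_\lambda=a$ if $\nu=\nu_1$, and $a_\lambda=a-\lambda a1_B$ if $\nu=\nu_2$. Note that $a\le2a_\lambda$. By (\ref{green}) and (\ref{eeq}), the residual of $v_\lambda$ is $\mu_\lambda+\lambda F$, where $F=\nu^*+\E(z,\cdot)$ and
$$
\mu_\lambda=\begin{cases}\mu-\lambda\nu+\lambda\theta\mu_-,&\nu=\nu_1,\\ \mu+\lambda\theta\mu_-+\lambda^2a\widetilde e\,1_B,&\nu=\nu_2.\end{cases}
$$
Since $\nu_2\le2ba$, in both cases
$$
\int_\Omega(|\mu_\lambda|+\zeta a_\lambda)\le R-\lambda\frac{\zeta}{4b}\int_A\nu.
$$
We apply Proposition \ref{network} to $v_\lambda-\lambda\xi$, for any $\xi\in H_\kappa$. Using (\ref{almost}), (\ref{walls}) and $\int\widetilde e\,d\varsigma\le\eta M$, we find
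\begin{equation}\label{step}
\frac{\zeta\Lambda}{4b}\int_A\nu\le Y+C\frac\eta\lambda M,\qquad
Y=\inf_{\xi\in H_\kappa}\Big\{K\int|\xi|\,d\varsigma+\Lambda\|F-\E_\kappa(\xi,\cdot)\|\Big\}.
\end{equation}
The first term in the infimum is convex and continuous. The second is convex, lower semicontinuous and finite at some point. By Fenchel--Rockafellar duality \cite{ET}, $Y$ is the supremum of $\langle F,p\rangle$ over all $p\in H_\kappa$ with
\begin{equation}\label{dual}
|p|\le\Lambda,\qquad|\E_\kappa(p,\varphi)|\le K\int|\varphi|\,d\varsigma,\quad\forall\varphi\in H_\kappa.
\end{equation}
Fix such a $p$. Taking $\varphi=\chi^2p$ and using (\ref{basic}) gives $\int_A(|\nabla p|^2+(1+a)p^2)\le C\Lambda M$. Proposition \ref{deadend} then yields
\begin{equation}\label{zp}
\E(z,p)\le C\eta^{1/2}M=C\lambda M.
\end{equation}

Let $\omega=(p-Kw)_+\in H_\kappa$. It satisfies $0\le\omega\le\Lambda$ and vanishes where $w\ge\Lambda$. Green's formula for $w$ gives $\E_\kappa(w,\omega)\ge\int\omega\,d\varsigma-\int_\Sigma|\nabla w|\,|[\omega]|$. Hence, by (\ref{dual}),
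\begin{align*}
\E_\kappa(\omega,\omega)&\le\E_\kappa(p-Kw,\omega)\le K\int_\Sigma|\nabla w|\,|[\omega]|\\
&\le K\Big(\int_{\Sigma\cap\{w<\Lambda\}}r|\nabla w|^2\Big)^{1/2}\E_\kappa(\omega,\omega)^{1/2}.
\end{align*}
By (\ref{walls}), we get $\E_\kappa(\omega,\omega)\le C\lambda\Lambda M$. Testing (\ref{w}) with $\omega^2(1/w-1/T)_+\in H^1(\Omega)$ gives
$$
\int_{\{w<T\}}\omega^2\frac{|\nabla w|^2}{w^2}\le2\int_{\{w<T\}}\omega|\nabla\omega|\frac{|\nabla w|}{w}+\int_\Omega\omega^2.
$$
Since $|\nabla\chi|\le2|\nabla w|/w$ and $\nabla\chi=0$ on $A$, it follows that $\int\omega^2|\nabla\chi|^2\le C\lambda\Lambda M$.

Put $\psi=\chi^2\omega/\Lambda\in[0,1]$. The last two estimates, together with (\ref{basic}), (\ref{walls}) and Proposition \ref{deadend}, give
\begin{equation}\label{psi}
\int_\Omega(1+|\nabla y|)|\nabla\psi|+\int_\Sigma q_0|[\psi]|+|\E(e,\psi)|\le C\lambda^{1/2}M/\Lambda.
\end{equation}
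For the wall term we used the Cauchy--Schwarz inequality and $\int_\Sigma rq_0^2\le C\lambda M/\Lambda$. Apply Proposition \ref{cut} to (\ref{green}) with this $\psi$. By (\ref{almost}), (\ref{walls}) and (\ref{psi}),
$$
\Lambda\int_\Omega\psi(|\mu|+\zeta a)\le C\lambda^{1/2}M.
$$
The same bound follows for $\Lambda\int\psi\nu$. Taking $\varphi=\psi$ in (\ref{eeq}) and using (\ref{psi}) again, we get $\Lambda\langle\nu^*,\psi\rangle\le C\lambda^{1/2}M$.

On $\Gamma$ we have $p\le KT+\Lambda\psi$. The positivity of $\nu^*$, (\ref{mass}) and (\ref{zp}) now give
$$
Y\le KT\int_A\nu+C\lambda^{1/2}M\le\frac{\zeta\Lambda}{8b}\int_A\nu+C\lambda^{1/2}M.
$$
We insert this in (\ref{step}) and note that $\eta/\lambda=\lambda$.
\end{proof}

\begin{theorem}\label{value}
For all large $\Lambda$, we have $0\le\infP-V(\Lambda)\le C\Lambda^{-3}$.
\end{theorem}

\begin{proof}
Let $V_\infty=\lim_{\Lambda\to\infty}V(\Lambda)$ and $G=V_\infty-V$. Then $G$ is bounded and decreases to $0$. For each $\Lambda$, Proposition \ref{trunc} gives a bounded triple satisfying (\ref{almost}). By (\ref{tail2}),
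$$
m(t)\le C\big(G(\beta t)+t^{-4}\big)+\frac{m(t/2)}{32},\qquad t_0\le t\le\Lambda.
$$
We iterate this inequality, using $m\le|D|+L$. It shows that $M\to0$ as $\Lambda\to\infty$, so Proposition \ref{defect} applies. It also shows that $G=O(\Lambda^{-k})$ implies $M=O(\Lambda^{-k})$, for $0\le k\le3$. Using the same triple for $V(2\Lambda)$, we get
$$
G(\Lambda)-G(2\Lambda)\le\Lambda^{-4}+\Lambda R\le C\Lambda^{-1/8}M.
$$
Summing over $\Lambda,2\Lambda,4\Lambda,\dots$, we see that $G=O(\Lambda^{-k})$ implies $G=O(\Lambda^{-k-1/8})$. Starting from $k=0$, we reach $G=O(\Lambda^{-3})$ in finitely many steps.

Finally, $y-y_\Omega$ solves the Neumann problem with source $\mu-a(y-f)$, whose $L^1$ norm is at most $CR$. Proposition \ref{torsion} ii) with $t=\Lambda$ gives
$$
\infP\le\J(\Omega,y_\Omega)\le\J(\Omega,y)+C\big(m(\Lambda)+\Lambda R\big)\le V_\infty+o(1).
$$
Hence $V_\infty=\infP$.
\end{proof}

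\section{Approximation and error estimates}

We return to the original integrands and prove the main result.

\begin{theorem}\label{main}
Assume (\ref{H}). There is $C>0$, depending only on $D,E,f,J,j$, such that every pair $[\Omega,y]$ satisfies
\begin{gather}
\infP\le\J(\Omega,y)+C\|\partial_ny\|_{L^2(\partial\Omega)},\label{exact}\\
\J(\Omega,y_\Omega)-\infP+\int_{\partial\Omega}\min\{1,|y-y_\Omega|\}\,d\sigma\le CX,\label{stab}
\end{gather}
where $X=\|\partial_ny\|_{L^2(\partial\Omega)}+(\J(\Omega,y)-\infP)_+$.
\end{theorem}

\begin{proof}
The normalization of Section 3 can only decrease the right sides and leaves the left sides unchanged, so we may use it. Put $\xi=y-y_\Omega$. It suffices to prove
\begin{equation}\label{key}
\int\min\{1,|\xi|\}\,d\varsigma\le CX.
\end{equation}
Indeed, this gives $\J(\Omega,y_\Omega)\le\J(\Omega,y)+CX$, and hence (\ref{stab}). It also gives (\ref{exact}) when $\J(\Omega,y)\le\infP$, and otherwise (\ref{exact}) is obvious.

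If $X=0$, then $\xi=0$. If $X\ge\min\{1,t_0^{-2}\}$, then (\ref{key}) follows from $c\,\len(\partial\Omega)\le\infP+X$. In the remaining case, $\len(\partial\Omega)\le L$ and $t_1=X^{-1/2}>t_0$. Put $N=\|w_{t_1}\|_{L^2(\partial\Omega)}$. By Proposition \ref{torsion} ii),
\begin{equation}\label{xi}
\int_\Omega|\xi|\le CX,\qquad\int_{\{w\le t_1\}}|\xi|\,d\varsigma\le NX.
\end{equation}
Therefore $\J^t(\Omega,y_\Omega)\le\infP+C(1+N)X$ for $t\le t_1$. We apply (\ref{tail2}) to the bounded triple $[\Omega,y_\Omega,0]$, whose defect is zero. Theorem \ref{value} gives, after enlarging $t_0$ if necessary,
$$
m(t)\le C(1+N)X+Ct^{-3}+\frac{m(t/2)}{32},\qquad t_0\le t\le t_1.
$$
By iteration, $m(t)\le C(1+N)X+Ct^{-3}$ for $1\le t\le t_1$. Consequently
$$
N^2\le\int_0^{t_1}2t\,m(t)\,dt\le C+C(1+N)Xt_1^2\le C(1+N).
$$
Thus $N\le C$ and $m(t_1)\le CX$. Together with (\ref{xi}), this proves (\ref{key}).
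\end{proof}

\begin{corollary}\label{rate}
Assume (\ref{H}) and let $0<\epsilon\le1$. Then
\begin{equation}\label{r1}
0\le\infP-\inf(\mathcal{P}_\epsilon)\le C\epsilon.
\end{equation}
Let a pair satisfy $\J_\epsilon(\Omega,y)\le\infP+\epsilon$, as do all but finitely many terms of any minimizing sequence of $(\mathcal{P}_\epsilon)$. Then
\begin{gather}
\|\partial_ny\|_{L^2(\partial\Omega)}\le C\epsilon,\qquad\J(\Omega,y_\Omega)\le\infP+C\epsilon,\label{r2}\\
\|y-y_\Omega\|_{L^1(\Omega)}+\Big\|\frac{y-y_\Omega}{w_\Omega}\Big\|_{H^1(\Omega)}+\int_{\partial\Omega}\min\{1,|y-y_\Omega|\}\,d\sigma\le C\epsilon.\label{r3}
\end{gather}
\end{corollary}

\begin{proof}
Put $N=\|\partial_ny\|_{L^2(\partial\Omega)}$. By (\ref{exact}), every pair satisfies
$$
\J_\epsilon(\Omega,y)\ge\infP-CN+N^2/\epsilon\ge\infP-C^2\epsilon/4,
$$
which gives (\ref{r1}). If $\J_\epsilon(\Omega,y)\le\infP+\epsilon$, then $N^2\le C\epsilon N+\epsilon^2$, so $N\le C\epsilon$ and $X\le C\epsilon$. The other estimates follow from (\ref{stab}) and Proposition \ref{torsion} ii).
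\end{proof}

For the restricted families of \cite[Proposition 3.2]{MT}, the argument is much shorter and no weight is needed.

\begin{proposition}\label{uniform}
Restrict $(\mathcal{P})$ and $(\mathcal{P}_\epsilon)$ to a subfamily of $\mathcal{F}$ that is bounded in $\mathcal{C}^2(\overline D)$ and satisfies $|\nabla g|\ge m_0>0$ on $\{g=0\}$. Let $f\in L^p(D)$, $p>2$. Let $J,j$ be Carath\'eodory functions bounded from below, with $\infP<\infty$. If $0<\epsilon\le1$ and $\J_\epsilon(\Omega,y)\le\infP+\epsilon$, then
$$
\|y-y_\Omega\|_{H^1(\Omega)}\le C\epsilon^{1/2}.
$$
If $J,j$ are locally Lipschitz on $\overline D\times\mathbb{R}$, then (\ref{r1}) and (\ref{r2}) hold, and
$$
\|y-y_\Omega\|_{H^1(\Omega)}\le C\epsilon.
$$
Here $C$ also depends on $m_0$ and on the $\mathcal{C}^2$ bound.
\end{proposition}

\begin{proof}
As in \cite{MT}, the divergence theorem for $|\varphi|\nabla g$ gives
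$$
m_0\int_{\partial\Omega}|\varphi|\le C\|\varphi\|_{W^{1,1}(\Omega)}.
$$
This bounds the perimeter and, applied to $\varphi^2$, the norm of the trace $H^1(\Omega)\to L^2(\partial\Omega)$. Put $\xi=y-y_\Omega$ and $N=\|\partial_ny\|_{L^2(\partial\Omega)}$. From $\|\xi\|^2_{H^1}=\int_{\partial\Omega}\xi\,\partial_ny$ we get $\|\xi\|_{H^1}\le CN$. The costs are bounded from below, so $N^2\le C\epsilon$. This is the first claim.

The same trace inequality bounds the $BV$ norm of the extension of $\varphi$ by zero. Hence the embeddings $H^1(\Omega)\subset L^k(\Omega)$, $k<\infty$, are uniform, and Stampacchia's truncation method gives $\|y_\Omega\|_\infty\le C$. For locally Lipschitz integrands bounded from below, it follows that
$$
\J(\Omega,y_\Omega)\le\J(\Omega,y)+C\int|\xi|\,d\varsigma\le\J(\Omega,y)+CN.
$$
We conclude as in Corollary \ref{rate}.
\end{proof}

\begin{remark}\label{rem:holes}
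For the families of Proposition \ref{uniform}, each hole of $\Omega_g$ that lies in $D$ contains a critical point of $g$. Its distance to $\partial\Omega_g$ is at least $m_0/\|D^2g\|_\infty$. The number of holes is therefore uniformly bounded. Theorem \ref{main} and Corollary \ref{rate} have no such restriction. They do not assert, or require, that an optimal domain exists.
\end{remark}

\section{Examples}

Let $E$ be the unit disc, $D$ the concentric disc of radius $3$, $f=0$ and $J(\mathbf{x},y)=(y-1)^2$. Then $y_\Omega=0$ for every $\Omega$. The function $y_0(\mathbf{x})=I_0(|\mathbf{x}|)$, where $I_0$ is the modified Bessel function, is positive and solves $-\Delta y_0+y_0=0$ in $\mathbb{R}^2$.

\medskip
\noindent\textbf{Example 1.} \emph{The order $\epsilon$ is optimal.} Let $j=1$. Every admissible domain has perimeter at least $2\pi$, so $\infP=3\pi$, attained at $\Omega=E$. We have
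$$
\J_\epsilon(E,s\epsilon y_0)=3\pi-2s\epsilon\int_Ey_0+s^2\epsilon^2\int_Ey_0^2+s^2\epsilon\int_{\partial E}|\partial_ny_0|^2.
$$
For a small fixed $s>0$, this gives $\inf(\mathcal{P}_\epsilon)\le\infP-k\epsilon$ for all $\epsilon\le1$, with some $k>0$. Any pair with $\J_\epsilon\le\inf(\mathcal{P}_\epsilon)+k\epsilon/2$ satisfies $\int_E(y-1)^2\le\pi-k\epsilon/2$. Hence
$$
\|y-y_\Omega\|_{L^1(E)}\ge k\epsilon/4.
$$
Thus the order in (\ref{r1}) and (\ref{r3}) cannot be improved. The same is true in Proposition \ref{uniform}, for any family that contains the unit disc.

\medskip
\noindent\textbf{Example 2.} \emph{The condition $j\ge c>0$ cannot be weakened to $j\ge0$.} Let $j=0$, so that $\infP=\pi$. Fix $s>0$ with $\int_E(sy_0-1)^2<\pi$. Let $\Omega_k$ be bounded by the polar curve $\varrho_k(\phi)=2+\frac12\sin k\phi$. Then
$$
\int_{\partial\Omega_k}|\partial_ny_0|^2d\sigma=\int_0^{2\pi}\frac{I_0'(\varrho_k)^2\varrho_k^2}{\sqrt{\varrho_k^2+(\varrho_k')^2}}\,d\phi\le C\int_0^{2\pi}\frac{d\phi}{\sqrt{1+k^2\cos^2\phi}}\longrightarrow0.
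$$
The pairs $[\Omega_k,sy_0]$ show that
$$
\inf(\mathcal{P}_\epsilon)\le\int_E(sy_0-1)^2<\infP,\qquad\forall\epsilon>0.
$$
The middle term does not depend on $\epsilon$, so the penalized values do not converge to $\infP$.

\end{document}
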